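# A short proof of the $L_\infty$ error bound for the VSAS algorithm in sparse multiplicative models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ming, Yang and Xia (2025) bounded the $L_\infty$ error of the variable sorted active set (VSAS) iterates for the least product relative error (LPRE) loss. We give an elementary, self-contained proof of their theorem. It compares each new iterate with the midpoint of two vectors: one takes a gradient step in a single coordinate, and the other reverses the signs of the discarded coefficients. The resulting bound has an explicit contraction factor and a smaller leading constant. We also show that the original curvature condition cannot hold globally for the LPRE loss, and that our proof needs it only on a sublevel set, where it can be verified.

**KEYWORDS** Multiplicative models; active set algorithm; hard thresholding; greedy coordinate descent; support recovery

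## 1. Introduction

A positive response $y_i$ can be linked to predictors $X_i\in\mathbb R^{p}$ through the multiplicative model

$$y_i=\exp(X_i^\top\beta^*)\,\varepsilon_i,\qquad i=1,\dots,n,$$

where $\varepsilon_i>0$ and $\beta^*$ has $q$ non-zero entries. As in Ming et al. (2025), every column of the design matrix $\mathbb X=(X_{ij})$ has Euclidean norm $\sqrt n$. Up to an additive constant, the LPRE loss of Chen et al. (2016) is the convex function

$$F(\beta)=\frac1n\sum_{i=1}^n\omega_i(\beta),\qquad \omega_i(\beta)=y_i^{-1}e^{X_i^\top\beta}+y_ie^{-X_i^\top\beta}\ge2 .$$

Its Hessian satisfies

$$\nabla^2F(\beta)=\frac1n\sum_{i=1}^n\omega_i(\beta)X_iX_i^\top,\qquad \nabla^2_{jj}F(\beta)\ge 2. \tag{1}$$

Active set methods for sparse estimation have a substantial literature. Yuan et al. (2016) and Shen and Li (2017) analysed support recovery by hard thresholding pursuit. Huang et al. (2018) introduced support detection and root finding for linear models. Huang et al. (2022) extended that method to generalized linear models and proved an $L_\infty$ bound valid until termination, and Li et al. (2022) obtained an $L_2$ analogue with a line search. Ming et al. (2025) gave the $L_\infty$ bound for VSAS, which weights the selection scores by the diagonal of the Hessian. This bound is their Theorem 3.2, from which their statistical results follow.

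Their proof rests on three lemmas quoted from Ming and Yang (2024). The first bounds the loss gap by the $L_1$ and $L_\infty$ norms of the gradient on the block of entering variables, using a ratio that counts entering variables against missed true variables. The second shows that the gap contracts, and the third converts the gap into a distance. We keep the plan of contracting the gap and then converting it. Our contributions are the following.

(i) We obtain the contraction from a single entering variable and one use of convexity. The block gradient norms and the counting ratio are not needed, and no auxiliary lemma is quoted.

(ii) We give a value for the constant $\kappa$, which the original statement leaves unspecified, and reduce the squared leading constant from $(q+T)(1+U/L)$ to $2qU/L$.

(iii) We prove the bound under a weaker curvature condition that the LPRE loss can satisfy.

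Several ingredients come from the theory of greedy methods. Step 2 of our proof is the usual gradient estimate for fully corrective greedy selection (Shalev-Shwartz et al., 2010). Weighing the gain from an insertion against the cost of a deletion is familiar from orthogonal matching pursuit with replacement (Jain et al., 2011; Axiotis & Sviridenko, 2020). Axiotis and Sviridenko (2020, Section 2) also average two doubled coordinate moves, in order to compare smoothness constants. What we add is that, under the step size condition of Ming et al. (2025), one insertion pays for all the deletions together.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

## 2. Methodology

Let $A^*=\operatorname{supp}(\beta^*)$, and let $e_j$ be the $j$th unit vector. The vector $\beta|_A$ agrees with $\beta$ on $A$ and is zero elsewhere. Fix a model size $T\in\{1,\dots,p\}$ and a step size $\tau\in(0,1]$.

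**Algorithm 1** (VSAS; Ming et al., 2025, Algorithm 2). Set $\beta^{(0)}=0$ and $A^{(-1)}=\emptyset$. For $k=0,1,\dots$:

1. Compute $v=\nabla F(\beta^{(k)})$ and $g_j=\nabla^2_{jj}F(\beta^{(k)})$ for all $j$.
2. Let $A^{(k)}$ consist of the $T$ indices with the largest scores $\sqrt{g_j}\,|\beta^{(k)}_j-\tau v_j/g_j|$.
3. If $A^{(k)}=A^{(k-1)}$, stop and output $\beta^{(k)}$.
4. Otherwise, let $\beta^{(k+1)}$ minimize $F$ over the vectors supported in $A^{(k)}$.

**Remark 2.1:** Ties may be broken in any way. The restricted minimization is exact, as in Equation (7) of Ming et al. (2025). Under either curvature condition below, any $T$ columns of $\mathbb X$ are linearly independent, so the minimizer exists and is unique. An *iterate* is any $\beta^{(k)}$ that the algorithm produces, including its output. A cap on the number of iterations only truncates this sequence.

## 3. Theoretical properties

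For constants $0<L<U<\infty$, consider the inequalities

$$L\|h\|_1\|h\|_\infty\le h^\top\nabla^2F(\beta)\,h\le U\|h\|_1\|h\|_\infty\qquad\text{whenever }\|h\|_0\le2T. \tag{2}$$

Conditions (C1)–(C3) below are taken from Ming et al. (2025), and (C1′) weakens (C1).

(C1) Inequalities (2) hold at every $\beta\in\mathbb R^p$.

(C1′) Inequalities (2) hold on $\Omega=\{\beta:\|\beta\|_0\le2T,\ F(\beta)\le M\}$, where $M=2\max_{S\subseteq A^*}F(\beta^*|_S)$.

(C2) With the design regarded as fixed, the variables $\varepsilon_i^{-1}-\varepsilon_i$ are i.i.d., centred and sub-Gaussian.

(C3) $\beta^*_{\min}:=\min_{j\in A^*}|\beta_j^*|\ge(3c_1/L)\sqrt{\log(p)/n}$, with $c_1$ as in Theorem 3.3.

**Proposition 3.1:** *The LPRE loss never satisfies* (C1). *However, suppose that $\|\mathbb Xh\|_2^2\ge n\phi\|h\|_2^2$ for some $\phi>0$ and all $h$ with $\|h\|_0\le 2T$. Then* (C1′) *holds with $L=\phi\sqrt{2/T}$ and $U=2TM\max_{i,j}X_{ij}^2$.*

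**Remark 3.1:** Read literally, the original theorem therefore has an empty hypothesis. Our proof makes no use of this. It works under (C1′), and under (C1) it applies to any convex $C^2$ loss with $\nabla^2_{jj}F\ge2$, such as the mean squared error.

**Theorem 3.2:** *Let $1\le q\le T$. Assume* (C1), *or only* (C1′), *and suppose that $t:=\tau\sqrt T\,U<1$. Put*

$$\rho=\frac{U}{\max\{2,L\}},\qquad \eta=1-\frac{(1-t^2)L}{2\rho qU}.$$

*Then $\eta\in(0,1)$, and every iterate satisfies*

$$\|\beta^{(k)}-\beta^*\|_\infty\le\sqrt{\frac{2qU}{L}}\;\eta^{k/2}\|\beta^*\|_\infty+\frac2L\|\nabla F(\beta^*)\|_\infty. \tag{3}$$

*Consequently, for every $\kappa\ge\max\{1,2\rho/(T+1)\}$,*

$$\|\beta^{(k)}-\beta^*\|_\infty\le\sqrt{(q+T)\Big(1+\frac UL\Big)}\;\xi^{k/2}\|\beta^*\|_\infty+\frac2L\|\nabla F(\beta^*)\|_\infty, \tag{4}$$

*where*

$$\xi=1-\frac{2\tau L(1-\tau\sqrt TU)}{\sqrt T\kappa(1+q)}\in(0,1).$$

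*Inequality* (4) *also holds when $q=0$.*

**Remark 3.2:** Inequality (4) is Theorem 3.2 of Ming et al. (2025). That theorem requires only $1\le\kappa<\infty$, and their Lemma A.2 calls $\kappa$ universal without giving a value. Here $\kappa=U/L$ is always admissible, and $\kappa=1$ is admissible when $T+1\ge2\rho$. We do not claim that one numerical value of $\kappa$ serves for all $L$ and $U$ under (C1′).

**Remark 3.3:** As in the original Lemma A.2, the index $k$ runs only until termination. This restriction is necessary. Take $n=p=2$, $T=q=1$, $\varepsilon_i=1$ and $\log y_i=a_i$, where $0<|a_1|<|a_2|$. Let the two columns be proportional to $(a_1,a_2)$ and $(\tanh a_1,\tanh a_2)$, so that $A^*=\{1\}$ and (C1′) holds. The squared initial score of $j$ is proportional to

$$\Big(\sum_iX_{ij}\sinh a_i\Big)^2\Big/\sum_iX_{ij}^2\cosh a_i .$$

By the Cauchy–Schwarz inequality, $A^{(0)}=\{2\}$ for every $\tau$. Since $\beta_2^{(1)}\neq0$, the algorithm stops at $\beta^{(1)}\ne\beta^*$ when $\tau$ is small, although $\nabla F(\beta^*)=0$.

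The statistical results follow from (4) by the standard argument. Write $C=(q+T)(1+U/L)$.

**Theorem 3.3:** *Assume* (C2) *and fix $c_3>0$. There are a constant $c_1$, depending only on $c_3$ and the sub-Gaussian norm, and an event $\mathcal E$ of probability at least $1-2p^{-c_3}$, with the following property. On $\mathcal E$, whenever the hypotheses of Theorem 3.2 hold, every iterate satisfies*

$$\|\beta^{(k)}-\beta^*\|_\infty\le\sqrt C\,\xi^{k/2}\|\beta^*\|_\infty+\frac{2c_1}{L}\sqrt{\frac{\log p}{n}}. \tag{5}$$

*The right-hand side is at most $(1+2c_1/L)\sqrt{\log(p)/n}$ when $k\ge\log_{1/\xi}(C\|\beta^*\|_\infty^2\,n/\log p)$.*

**Theorem 3.4:** *In the setting of Theorem 3.3, assume also* (C3), *and let $r=\|\beta^*\|_\infty/\beta^*_{\min}$. On $\mathcal E$, we have $A^*\subseteq A^{(k)}$ for every iterate with $k>\log_{1/\xi}(9Cr^2)$.*

## 4. Conclusion

Whenever VSAS changes its active set, it achieves at least the fraction $(1-\tau^2TU^2)/2$ of the decrease guaranteed by a gradient step in its best entering coordinate. This explains the step size condition $\tau\sqrt TU<1$ and reduces the error bound to a standard estimate for greedy selection.

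## Appendix

### A.1 Proof of Proposition 3.1

**Proof:** Choose $i,j$ with $X_{ij}\ne0$. By (1), $\nabla^2_{jj}F(se_j)\ge X_{ij}^2\,\omega_i(se_j)/n\to\infty$ as $s\to\infty$, so (C1) fails. For $\beta\in\Omega$ and $\|h\|_0\le2T$, Equation (1) gives

$$2\phi\|h\|_2^2\le h^\top\nabla^2F(\beta)h\le M\max_{i,j}X_{ij}^2\,\|h\|_1^2 .$$

Now use $\|h\|_1\|h\|_\infty\le\sqrt{2T}\,\|h\|_2^2$ and $\|h\|_1\le2T\|h\|_\infty$. ∎

### A.2 Proof of Theorem 3.2

**Proof:** If $\|h\|_0\le2T$ and (2) holds on the segment from $\beta$ to $\beta+h$, then Taylor's formula gives

$$\frac L2\|h\|_1\|h\|_\infty\le F(\beta+h)-F(\beta)-\nabla F(\beta)^\top h\le\frac U2\|h\|_1\|h\|_\infty. \tag{A1}$$

Under (C1), every such segment qualifies. Section A.3 checks that the segments used below also qualify under (C1′).

Write $x=\beta^{(k)}$, $A=A^{(k-1)}$, $v=\nabla F(x)$ and $\Delta_k=F(x)-F(\beta^*)$. The vector $x$ minimizes $F$ over the vectors supported in $A$. Hence $v$ vanishes on $A$, and $x$ vanishes off $A$. The score of an index $i$ is therefore $\sqrt{g_i}\,|x_i|$ on $A$ and $\tau|v_i|/\sqrt{g_i}$ off $A$. By (1), and by (2) with $h=e_i$, we have $\max\{2,L\}\le g_i\le U$. In particular, $\rho\ge1$ and $0<\eta<1$.

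*Step 1: one insertion pays for all deletions.* Suppose the algorithm does not stop at $x$. Let $j$ have the highest score in the non-empty set $A^{(k)}\setminus A$, and let $D=A\setminus A^{(k)}$. No index outside $A$, and no index in $D$, has a higher score than $j$. Hence

$$\|v\|_\infty^2\le\rho v_j^2,\qquad |x_i|\le\frac{\tau|v_j|}{\sqrt{g_ig_j}}\le\frac{\tau|v_j|}{2}\quad(i\in D). \tag{A2}$$

Consider the coordinate step $x^+=x-(v_j/U)e_j$ and the sign reversal $x^-=x-2x|_D$. Since $v$ vanishes on $D$ and $|D|\le T$, the upper bound in (A1) gives

$$F(x^+)\le F(x)-\frac{v_j^2}{2U},\qquad F(x^-)\le F(x)+\frac U2T\tau^2v_j^2=F(x)+t^2\frac{v_j^2}{2U}. \tag{A3}$$

The midpoint of $x^+$ and $x^-$ is supported in $(A\setminus D)\cup\{j\}\subseteq A^{(k)}$. By the minimality of $\beta^{(k+1)}$ and convexity,

$$F(\beta^{(k+1)})\le\frac{F(x^+)+F(x^-)}2\le F(x)-\frac{1-t^2}{4U}\,v_j^2. \tag{A4}$$

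*Step 2: the gap contracts.* Apply the lower bound in (A1) at $x$ with $h=\beta^*-x$. We have $v_ih_i=-v_ix_i=0$ for $i\notin A^*$, and $\|h\|_1\|h\|_\infty\ge\|h\|_2^2$. With (A2), this gives

$$\Delta_k\le\sum_{i\in A^*}\Big(|v_i||h_i|-\frac L2h_i^2\Big)\le\frac{q\|v\|_\infty^2}{2L}\le\frac{q\rho}{2L}\,v_j^2 .$$

Substituting into (A4) yields $\Delta_{k+1}\le\eta\Delta_k$, whatever the sign of $\Delta_k$. Thus $\Delta_k\le\eta^k\Delta_0$ for every iterate.

*Step 3: from the gap to the error.* Now let $x$ be any iterate, and put

$$\delta=x-\beta^*,\qquad b=\|\beta^*\|_\infty,\qquad \nu=\|\nabla F(\beta^*)\|_\infty .$$

We may assume $L\|\delta\|_\infty>2\nu$, since otherwise (3) and (4) are immediate. By minimality, $F(\beta^*+\delta)\le F(\beta^*|_A)=F(\beta^*+\delta|_{A^c})$, and $\|\delta|_{A^c}\|_\infty\le b$. Expand both sides at $\beta^*$ by (A1). The linear terms on $A^c$ cancel, leaving

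$$L\|\delta\|_\infty\|\delta\|_1\le2\nu\,\|\delta|_A\|_1+Ub\,\|\delta|_{A^c}\|_1\le\max\{2\nu,Ub\}\,\|\delta\|_1 .$$

Our assumption therefore forces $2\nu<Ub$. This is impossible when $q=0$, which settles that case. For $q\ge1$, two more applications of (A1) at $\beta^*$, with $h=\delta$ and $h=-\beta^*$, give

$$\frac L2\Big(\|\delta\|_\infty-\frac{2\nu}L\Big)^2\le\|\delta\|_1\Big(\frac L2\|\delta\|_\infty-\nu\Big)\le\Delta_k\le\eta^k\Delta_0\le\eta^kqb\Big(\nu+\frac{Ub}2\Big)\le\eta^kqUb^2 .$$

Taking square roots proves (3).

Finally, $2t(1-t)\le1-t^2$ and $\kappa T(1+q)\ge\kappa(T+1)q\ge2\rho q$. Therefore

$$0<1-\xi=\frac{2t(1-t)L}{\kappa T(1+q)U}\le1-\eta .$$

Since also $2q\le q+T$, inequality (3) implies (4). ∎

### A.3 Validity of (A1) under condition (C1′)

We show that every segment used in Section A.2 lies in $\Omega$.

By minimality, $F(x)\le F(0)$. Hence $x$, $0$, $\beta^*$ and $\beta^*|_A$ are all $T$-sparse and have loss at most $M/2$. By convexity, the segments joining them lie in $\Omega$. This covers the bounds on $g_i$ and Steps 2 and 3.

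The two segments in Step 1 consist of $(T+1)$-sparse vectors and start at $x$, where $F(x)\le M/2$. If one of them left $\Omega$, it would contain a first point $z$ with $F(z)=M$, and (A1) would hold between $x$ and $z$.

On the segment towards $x^+$, (A1) would give $F(z)\le F(x)<M$, a contradiction. So the first inequality in (A3) holds, and since $F>0$ it implies $v_j^2/(2U)<F(x)$. On the segment towards $x^-$, (A1) would then give

$$F(z)\le F(x)+t^2\frac{v_j^2}{2U}<2F(x)\le M,$$

again a contradiction. ∎

### A.4 Proof of Theorem 3.3

**Proof:** We use Hoeffding's inequality (Vershynin, 2018, Theorem 2.6.3). For independent centred variables $Z_i$ with sub-Gaussian norms at most $K$, it states that

$$P\Big(\Big|\sum_ia_iZ_i\Big|\ge s\Big)\le2\exp\Big(-\frac{cs^2}{K^2\|a\|_2^2}\Big),\qquad s\ge0,$$

where $c>0$ is an absolute constant. Here $\nabla_jF(\beta^*)=n^{-1}\sum_iX_{ij}(\varepsilon_i^{-1}-\varepsilon_i)$ and $\sum_iX_{ij}^2=n$. Take $c_1=K\sqrt{(1+c_3)/c}$. By a union bound over $j$, the event

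$$\mathcal E=\Big\{\|\nabla F(\beta^*)\|_\infty\le c_1\sqrt{\log(p)/n}\Big\}$$

has probability at least $1-2p^{-c_3}$. On $\mathcal E$, (4) gives (5). For the stated range of $k$, the first term in (5) is at most $\sqrt{\log(p)/n}$. ∎

### A.5 Proof of Theorem 3.4

**Proof:** For the stated range of $k$, the first term in (5) is less than $\beta^*_{\min}/3$. By (C3), the second is at most $2\beta^*_{\min}/3$. Hence $A^*\subseteq\operatorname{supp}(\beta^{(k)})\subseteq A^{(k-1)}$. If the algorithm stops at $\beta^{(k)}$, then $A^{(k)}=A^{(k-1)}$ and we are done. Otherwise $\beta^{(k+1)}$ is an iterate, and the same argument applied to it gives $A^*\subseteq A^{(k)}$. ∎
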